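\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf
A short proof of low-noise logit stability near strict equilibria\\
of heterogeneous routing games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
When the users of a road network evaluate routes differently, several
equilibria may coexist, and one wants to know which of them persist under
noisy route choice. Cianfanelli, Como and Toso proved that the fixed points
of the logit dynamics accumulate only at Wardrop equilibria as the noise
vanishes, and that every strict equilibrium is a limit of asymptotically
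stable fixed points. We give a short proof of their full theorem, for any
finite network with locally Lipschitz delays. We factor the logit map into an
entrywise exponential and two Lipschitz maps that do not depend on the noise.
The analysis near a strict equilibrium then reduces to bounding a scalar
exponential on a half-line, and needs no Jacobian, implicit function theorem
or linearization. The same bound gives their second theorem, on global
exponential stability for large noise.
\end{abstract}

\section{Introduction}
Routing games describe the traffic that results when every driver looks for a
cheapest route through a congested network \cite{wardrop}. Drivers need not
agree on what a route costs, since they may value time differently or rely on
different information. This leads to \emph{heterogeneous routing games}, in
which each population has its own delay functions \cite{dafermos}.

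Heterogeneity makes the dynamics harder to study. Homogeneous games with
non-decreasing delays have a convex potential, which supplies Lyapunov
functions for many evolutionary dynamics \cite{sandholm}. Heterogeneous games
generally have none, and they may possess several isolated equilibria
\cite{konishi}. Nevertheless, Cianfanelli, Como and Toso \cite{cct} obtained
results for the logit dynamics that hold on every network. Their main theorem
says that fixed points exist, that their limits for vanishing noise are
Wardrop equilibria, and that every strict equilibrium is approached by
asymptotically stable fixed points. Their second theorem gives global
exponential stability for large noise.

The first two assertions follow from arguments that are classical for quantal
response equilibria \cite{mp}. The work lies in the assertion on strict
equilibria. In \cite{cct}, the logit map is extended to zero noise, its
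partial derivatives are examined to show that the extension is $\mc C^1$, and
the implicit function theorem is applied. The later treatment of population
games in \cite[Lemma~3 and Theorem~1]{cc} follows the same plan.

In this work we replace that analysis by a factorization. Measure each cost
against that of a reference route. The logit map then consists of three
steps: take cost gaps, apply $t\mapsto\exp(-t/\eta)$ to each gap, and
normalize. The first and last steps are Lipschitz and do not involve the
noise level $\eta$. On gaps that are at least $a$, the middle step has
Lipschitz constant $\eta^{-1}\exp(-a/\eta)$. Near a strict equilibrium one can
take $a>0$, so this constant vanishes as $\eta\to0^+$. For any $a$, it
vanishes as $\eta\to+\infty$. Thus one estimate yields a contraction in both
regimes.

Contraction arguments for logit maps are not new. Banach's theorem is applied
near well-separated patterns of modern Hopfield networks in
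\cite[Appendix~A.1.5]{ramsauer} and \cite[Theorem~3.7]{villatoro}, after
estimating the softmax Jacobian. Closest to our setting, Vojnovic
\cite[Proposition~S4.3]{vojnovic} applies it near a strict equilibrium of a
regularized preference dynamics on a network. For large noise, contraction is
used in \cite{cms} for a learning procedure in traffic games, and in
\cite{wang} for affine payoffs. The latter paper also contains the standard
computation by which we pass from the map to the differential equation.
Writing logit probabilities through odds against a reference alternative is
likewise a textbook device. Our contribution is to use this device to separate
the noise from the normalization. This removes all estimates on derivatives
of the logit map and gives short, complete proofs of both theorems of
\cite{cct}.

Section~\ref{sec:model} recalls the model and shows the idea on an example.
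Section~\ref{sec:results} states the theorems and compares the proofs, and
Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\subsection*{Notation}
For a finite set $\mc X$ with $|\mc X|$ elements, $\R^{\mc X}$ and
$\R_+^{\mc X}$ are the sets of real and of non-negative vectors indexed by
$\mc X$. We write $\delta^{(i)}$ for the $i$-th unit vector, $\mb 1$ for the
all-ones vector, and $x'$ for the transpose of $x$. The norm $\|\cdot\|$ is
always Euclidean.

\section{Model}
\label{sec:model}
We use the model of \cite{cct}, with weaker assumptions on the delays.

\subsection{Heterogeneous routing games}
A finite set $\mc P$ of populations travels on a finite directed multigraph
$\mc G=(\mc N,\mc E)$. Population $p$ has a throughput $v_p\ge0$ and a finite
non-empty set $\mc R_p$ of routes joining its origin to its destination. The
route flows form the non-empty compact convex set
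\[
\mc Z=\prod_{p\in\mc P}\big\{z^p\in\R_+^{\mc R_p}:\ \mb 1'z^p=v_p\big\}.
\]
Population $p$ assigns to link $e$ a delay function
$\tau_e^p:\R_+\to\R_+$. Link flows and route costs are
\[
f_e(z)=\sum_{p\in\mc P}\ \sum_{r\in\mc R_p:\,e\in r}z_r^p,
\qquad
c_r^p(z)=\sum_{e\in r}\tau_e^p(f_e(z)).
\]

\begin{definition}
The data $(\mc G,\mc P,\tau,v)$ form a \emph{heterogeneous routing game}.
\end{definition}

We assume throughout that the delays are locally Lipschitz, so that every
$c_r^p$ is Lipschitz on $\mc Z$. This covers the non-decreasing $\mc C^1$
delays of \cite{cct}.

\begin{definition}[Wardrop equilibrium]
A flow $z\in\mc Z$ is a \emph{Wardrop equilibrium} if $z_r^p=0$ whenever
$c_r^p(z)>c_s^p(z)$ for some $s\in\mc R_p$. It is \emph{strict} if each
population $p$ has a route $r_p$ with $z^p=v_p\delta^{(r_p)}$ and
$c_r^p(z)>c_{r_p}^p(z)$ for all $r\in\mc R_p\setminus\{r_p\}$.
\end{definition}

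We write $\mc Z^*$ for the set of Wardrop equilibria and $\mc Z_s^*$ for the
set of strict ones.

\subsection{Logit dynamics}
For a noise level $\eta>0$, the \emph{logit map} $G_\eta:\mc Z\to\mc Z$ is
\begin{equation}
\label{eq:G}
(G_\eta(z))_r^p=
v_p\frac{\exp(-c_r^p(z)/\eta)}{\sum_{s\in\mc R_p}\exp(-c_s^p(z)/\eta)},
\end{equation}
and logit$(\eta)$ is the differential equation
\begin{equation}
\label{eq:logit}
\dot z=G_\eta(z)-z,\qquad z\in\mc Z.
\end{equation}
A Lipschitz vector field on a compact convex set that lies in the tangent
cone at every point has, from each initial state, a unique solution remaining
in the set for all $t\ge0$ \cite[Ch.~4]{sandholm}. This applies to
\eqref{eq:logit}, because $G_\eta$ is Lipschitz with values in $\mc Z$.
Stability always refers to the state space $\mc Z$. The fixed points of
logit$(\eta)$ are those of $G_\eta$.

\begin{example}
Consider one population with unit throughput and two routes. Let $x$ be the
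flow on the second route, and $\Delta(x)$ its cost minus that of the first.
Then
\[
\dot x=\phi\big(\exp(-\Delta(x)/\eta)\big)-x,\qquad \phi(w)=\frac{w}{1+w}.
\]
If $x=0$ is a strict equilibrium, then $\Delta\ge\alpha>0$ on some interval
$[0,\rho]$. On $[\alpha,+\infty)$, both the values and the slope of
$t\mapsto\exp(-t/\eta)$ tend uniformly to zero as $\eta\to0^+$. The functions
$\Delta$ and $\phi$ are Lipschitz and independent of $\eta$, and $\phi(0)=0$.
So, for small $\eta$, the composite map is a contraction of $[0,\rho]$ into
itself. The general proof is the vector form of this observation.
\end{example}

\section{Main results}
\label{sec:results}
Let $\Omega_\eta$ be the set of fixed points of logit$(\eta)$. Let $\Omega_0$
be the set of \emph{limit equilibria}, that is, of limits of convergent
sequences $z_n\in\Omega_{\eta_n}$ with $\eta_n\to0^+$. The following is
\cite[Theorem~1]{cct}, under our weaker assumption on the delays and with the
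estimates \eqref{eq:close} and \eqref{eq:rate} added.

\begin{theorem}
\label{thm:main}
In every heterogeneous routing game with locally Lipschitz delays:
\begin{enumerate}
\item[(i)] for each $\eta>0$, the set $\Omega_\eta$ is non-empty and compact;
\item[(ii)] the set $\Omega_0$ is non-empty and compact, and
$\Omega_0\subseteq\mc Z^*$;
\item[(iii)] for each $z^*\in\mc Z_s^*$ there is $\tilde\eta>0$ such that,
for $0<\eta<\tilde\eta$, logit$(\eta)$ has an asymptotically stable fixed
point $z_\eta$, and $z_\eta\to z^*$ as $\eta\to0^+$. In particular,
$\mc Z_s^*\subseteq\Omega_0$.
\end{enumerate}
Moreover, in (iii) there are $K,\alpha,\rho>0$, independent of $\eta$, such
that
\begin{equation}
\label{eq:close}
\|z_\eta-z^*\|\le K\exp(-\alpha/\eta),
\end{equation}
and every solution with $\|z(0)-z^*\|\le\rho$ satisfies
\begin{equation}
\label{eq:rate}
\|z(t)-z_\eta\|\le\exp(-t/2)\,\|z(0)-z_\eta\|\quad\forall t\ge0.
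\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The proof of (iii) in \cite{cct} has five steps. It applies Brouwer's theorem
on a shrinking family of neighborhoods of $z^*$. It extends the logit map to
$\eta=0$. It finds the limits of the derivatives in $z$ and in $\eta$,
treating used and unused routes separately each time. It applies the implicit
function theorem at the boundary point $(z^*,0)$. Finally, it linearizes. Our
proof uses one ball, the scalar bound behind Lemma~\ref{lem:factor} below,
Banach's theorem, and the squared distance to $z_\eta$ as a Lyapunov function.
Parts (i) and (ii) are proved in the usual way, with a nested intersection in
place of the diagonal argument of \cite{cct}. Brouwer's theorem remains only
in (i), and (iii) does not depend on it.
\end{remark}

The same lemma gives \cite[Theorem~2]{cct}, which was originally obtained from
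a separate criterion for $l_1$-contractivity.

\begin{theorem}
\label{thm:noise}
In every heterogeneous routing game with locally Lipschitz delays, there is
$\underline\eta>0$ such that, for $\eta>\underline\eta$, logit$(\eta)$ has a
unique fixed point $z_\eta$. It is globally exponentially stable:
\eqref{eq:rate} holds for all $z(0)\in\mc Z$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

\begin{remark}
The network enters the proofs only through the Lipschitz continuity of the
costs on $\mc Z$. Both theorems therefore hold for all population games with
finitely many populations and actions and Lipschitz payoffs. For payoffs that
are also continuously differentiable in the interior, the extension to
population games is due to \cite{cc}. That paper further states that
$\eta\mapsto z_\eta$ is differentiable. This property is not part of
\cite[Theorem~1]{cct}, and we do not claim it.
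\end{remark}

\section{Conclusions and future research}
\label{sec:conclusion}
Stability near strict equilibria at low noise and global stability at large
noise have the same source: the factor $\eta^{-1}\exp(-a/\eta)$ is small. At
low noise this requires a positive cost gap $a$, so the argument says nothing
about the stability of equilibria with tied routes. A natural question is
whether the factorization can be used at such equilibria to eliminate the
strictly suboptimal routes, leaving a smaller problem on the tied ones.

\begin{thebibliography}{99}

\bibitem{wardrop}
J.~G. Wardrop, ``Some theoretical aspects of road traffic research,''
\emph{Proc. Institution of Civil Engineers}, vol.~1, no.~3, pp.~325--362,
1952.

\bibitem{dafermos}
S.~C. Dafermos, ``The traffic assignment problem for multiclass-user
transportation networks,'' \emph{Transportation Science}, vol.~6, no.~1,
pp.~73--87, 1972.

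\bibitem{sandholm}
W.~H. Sandholm, \emph{Population Games and Evolutionary Dynamics}. MIT Press,
2010.

\bibitem{konishi}
H.~Konishi, ``Uniqueness of user equilibrium in transportation networks with
heterogeneous commuters,'' \emph{Transportation Science}, vol.~38, no.~3,
pp.~315--330, 2004.

\bibitem{cct}
L.~Cianfanelli, G.~Como, and T.~Toso, ``Stability and bifurcations in
transportation networks with heterogeneous users,'' in \emph{Proc. 61st IEEE
Conference on Decision and Control}, 2022, pp.~6371--6376. arXiv:2209.06539.

\bibitem{mp}
R.~D. McKelvey and T.~R. Palfrey, ``Quantal response equilibria for normal
form games,'' \emph{Games and Economic Behavior}, vol.~10, no.~1, pp.~6--38,
1995.

\bibitem{cc}
L.~Cianfanelli and G.~Como, ``On the stability of the logit dynamics in
population games,'' arXiv:2307.03507, 2023.

\bibitem{ramsauer}
H.~Ramsauer \emph{et al.}, ``Hopfield networks is all you need,''
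arXiv:2008.02217, 2020.

\bibitem{villatoro}
F.~R. Villatoro, ``Basin-preserving discretizations of modern Hopfield
retrieval dynamics: Energy cells, dissipation, and the attention limit,''
arXiv:2608.21304, 2026.

\bibitem{vojnovic}
M.~Vojnovic, ``Aggregation rules induced by KL-regularised preference dynamics
on networks,'' arXiv:2611.30941, 2026.

\bibitem{cms}
R.~Cominetti, E.~Melo, and S.~Sorin, ``A payoff-based learning procedure and
its application to traffic games,'' \emph{Games and Economic Behavior},
vol.~70, pp.~71--83, 2010.

\bibitem{wang}
T.~Wang, ``Sharp spectral thresholds for logit fixed points,''
arXiv:2605.15651, 2026.

\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
We begin with the estimate behind both stability results. Fix a reference
route $r_p\in\mc R_p$ for each population, and let $\bar z$ be the flow with
$\bar z^p=v_p\delta^{(r_p)}$. Index the other routes by
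$\mc Q=\{(p,r):p\in\mc P,\ r\in\mc R_p\setminus\{r_p\}\}$, and define the
cost gaps $\Delta:\mc Z\to\R^{\mc Q}$ by
$\Delta_r^p=c_r^p-c_{r_p}^p$.

\begin{lemma}
\label{lem:factor}
There is $K>0$ such that, for all $\eta>0$, all $a\in\R$, and all
$x,y\in\mc Z$ at which every entry of $\Delta$ is at least $a$,
\begin{align}
\|G_\eta(x)-\bar z\|&\le K\exp(-a/\eta),\label{eq:size}\\
\|G_\eta(x)-G_\eta(y)\|&\le K\eta^{-1}\exp(-a/\eta)\,\|x-y\|.
\label{eq:slope}
\end{align}
\end{lemma}
\begin{proof}
Define $\Phi:\R_+^{\mc Q}\to\mc Z$ by $\Phi^p(w)=v_pw^p/\mb 1'w^p$, where
each block $w^p$ is completed with the entry $w^p_{r_p}=1$. Then
$\Phi(0)=\bar z$. Dividing the numerator and denominator of \eqref{eq:G} by
$\exp(-c_{r_p}^p(z)/\eta)$ gives
\begin{equation}
\label{eq:factor}
G_\eta(z)=\Phi\big(\exp(-\Delta(z)/\eta)\big),
\end{equation}
with the exponential taken entrywise.

Neither $\Delta$ nor $\Phi$ depends on $\eta$. The map $\Delta$ is Lipschitz
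because the costs are. So is $\Phi$: for non-negative vectors $u,w$ with sums
$S,T\ge1$ we have $\|w/T\|\le1$, whence
\begin{align*}
\Big\|\frac uS-\frac wT\Big\|
&=\frac1S\Big\|u-w-(S-T)\frac wT\Big\|\\
&\le\|u-w\|+|\mb 1'(u-w)|.
\end{align*}
Let $L_\Delta,L_\Phi>0$ be Lipschitz constants of the two maps. On
$[a,+\infty)$, the function $t\mapsto\exp(-t/\eta)$ is bounded by
$\exp(-a/\eta)$ and has Lipschitz constant $\eta^{-1}\exp(-a/\eta)$. Both
claims now follow from \eqref{eq:factor}, with
$K=L_\Phi\max\{|\mc Q|^{1/2},L_\Delta\}$.
\end{proof}

We now prove the three parts of the theorem.

\emph{(i)} The map $G_\eta$ is a continuous self-map of the non-empty compact
convex set $\mc Z$. Its set of fixed points is therefore closed in $\mc Z$,
and it is non-empty by Brouwer's theorem.

\emph{(ii)} By the definition of $\Omega_0$,
\[
\Omega_0=\bigcap_{n\ge1}\ \overline{\bigcup_{0<\eta<1/n}\Omega_\eta}\,.
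\]
By (i), this is a decreasing intersection of non-empty compact sets, so it is
non-empty and compact. Now let $z_n\in\Omega_{\eta_n}$ with $z_n\to z$ and
$\eta_n\to0^+$, and suppose that $c_r^p(z)>c_s^p(z)$. Keeping only the term of
route $s$ in the denominator of \eqref{eq:G} gives
\[
(z_n)_r^p\le v_p\exp\Big(-\frac{c_r^p(z_n)-c_s^p(z_n)}{\eta_n}\Big)
\longrightarrow0.
\]
Hence $z_r^p=0$, and so $z\in\mc Z^*$.

\emph{(iii)} Take the routes of the strict equilibrium $z^*$ as reference
routes, so that $\bar z=z^*$ and all entries of $\Delta(z^*)$ are positive. By
continuity, there are $\alpha,\rho>0$ such that all entries of $\Delta$ are at
least $\alpha$ on the closed ball
\[
B=\{z\in\mc Z:\|z-z^*\|\le3\rho\}.
\]
Since $\alpha>0$, there is $\tilde\eta>0$ such that, for
$0<\eta<\tilde\eta$,
\[
K\exp(-\alpha/\eta)<\rho,\qquad K\eta^{-1}\exp(-\alpha/\eta)\le\tfrac12.
\]
For these $\eta$, Lemma~\ref{lem:factor} with $a=\alpha$ shows that $G_\eta$
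maps $B$ into itself and is $\frac12$-Lipschitz on $B$. By Banach's theorem it
has a unique fixed point $z_\eta$ in $B$. Taking $x=z_\eta$ in \eqref{eq:size}
gives \eqref{eq:close}. Thus $z_\eta\to z^*$, and $z^*\in\Omega_0$.

While a solution $z=z(t)$ of \eqref{eq:logit} lies in $B$, the
Cauchy--Schwarz inequality shows that $h=z-z_\eta$ satisfies
\begin{equation}
\label{eq:lyap}
\frac{d}{dt}\|h\|^2
=2h'\big(G_\eta(z)-G_\eta(z_\eta)-h\big)\le-\|h\|^2.
\end{equation}
Since $\|z_\eta-z^*\|<\rho$, every flow with $\|h\|\le2\rho$ lies in $B$.
Hence, if $\|h(0)\|<2\rho$, then $\|h\|$ never reaches $2\rho$, because by
\eqref{eq:lyap} it would be non-increasing up to the first such time. So
\eqref{eq:lyap} holds for all $t\ge0$ and integrates to \eqref{eq:rate}, which
proves asymptotic stability. Finally, $\|z(0)-z^*\|\le\rho$ implies
$\|h(0)\|<2\rho$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:noise}}
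\label{app:noise}
Choose any reference routes, and let $a\in\R$ be a lower bound for all entries
of $\Delta$ on the compact set $\mc Z$. Since
$K\eta^{-1}\exp(-a/\eta)\to0$ as $\eta\to+\infty$, \eqref{eq:slope} gives
$\underline\eta>0$ such that $G_\eta$ is $\frac12$-Lipschitz on $\mc Z$ for
all $\eta>\underline\eta$. By Banach's theorem it has a unique fixed point
$z_\eta$. Inequality \eqref{eq:lyap} now holds along every solution at all
times, and \eqref{eq:rate} follows. \hfill$\blacksquare$

\end{document}
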